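# Sharp estimates for the gap between semiparametric bounds for European call options

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first $n$ moments of an asset price confine the expected payoff of a European call to an interval. For $n=3$, Zuluaga, Peña and Du showed that this interval collapses when a Hankel determinant of the moments vanishes, and gave a cube-root rate for its upper endpoint. We replace their rate by an optimal square-root rate. We then determine how far estimates of this kind can be improved for every $n\ge2$, without assuming bounded support. With $2m$ moments, the length of the interval is at most $\frac12(1/a_1+\dots+1/a_m)^{-1}$, where the $a_k$ are explicit functions of the Hankel determinants. We construct examples showing that the constant $1/2$ is best possible for each $m$, and that for every prescribed list of positive determinants the estimate is within a factor $7$ of the worst case. If only the ratio $h$ of the last two determinants is used, the best estimate is $(B+o(1))h^{1/(2m)}/m$ as $m\to\infty$, where $B=0.2801\ldots$ is Bernstein's constant. These results also hold for $2m+1$ moments, using the determinants of the size-biased price and an extra factor equal to the mean divided by the strike.

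## 1 Introduction

Scarf [16] and Lo [13] found the largest expected payoff of a European call that is compatible with a given mean and variance. Later work added more moments. Jansen, Haezendonck and Goovaerts [9] treated up to four moments analytically, and Bertsimas and Popescu [3] showed that the sharp bounds of any order can be computed by semidefinite programming. Our subject is the *gap* between the sharp upper and lower bounds, that is, the uncertainty about the expected payoff that the moments leave unresolved.

The starting point is an observation of Zuluaga, Peña and Du [19]. When the third moment takes the smallest value allowed by the first two, the gap is zero. When it exceeds that value by a small fraction $\delta$, the upper bound at unit strike moves by at most $5\delta^{1/3}$ (see Proposition 1). One may ask whether this rate is correct, what replaces it for more moments, and at what point no further improvement is possible.

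We answer these questions in two steps. First (Section 2), we obtain the optimal third-order rate (Theorem 1) and a closed-form estimate of the gap for any number $n\ge2$ of moments, in terms of their Hankel determinants (Theorem 2). Second (Section 3), we prove matching lower bounds. The constant in Theorem 2 cannot be lowered for any $n$. Moreover, for every choice of positive determinants there are moments and a strike at which the estimate is accurate within a factor $7$ (Theorem 3). We also find the asymptotically best constant when, as in [19], the estimate is based on the slack in the last moment (Theorem 5). The proofs are collected in the Appendix.

The distance between distributions with common moments has been studied in several other areas. On a bounded interval, the worst-case gap is dual to the best polynomial approximation of the payoff (see Cai and Low [5]). In that setting, Wasserstein estimates of order $1/n$ are given by Kong and Valiant [11] and Musco et al. [15], and Wu and Yang [18] prove Hölder estimates near finitely supported distributions. For unbounded support, the Chebyshev–Markov–Stieltjes inequalities control distribution functions pointwise (see [1, 12]). Klebanov and Mkrtchyan [10] estimate weak distances by a negative power of the truncated Carleman series of the raw moments. Some hypothesis is needed there, since even the full moment sequence can leave a large ambiguity, as Cristi, Russo and Zhang [6] show for the newsvendor problem.

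The closest classical result is Carleman's theorem that a moment problem is determinate if its Jacobi coefficients satisfy $\sum1/a_k=\infty$ (see [1]). Theorems 2 and 3 give a finite form of that theorem with the best constant. To our knowledge, they and the upper estimate in Theorem 5 are new. The proofs use Weyl circles [1, 7], and the description of a three-term recurrence by vectors in the plane that is familiar from canonical systems [4]. Lemma 9 is a version of a continued fraction estimate of Gragg and Warner [8].

## 2 Bounds on the gap for a European call

Let $S$ be the asset price at maturity and $K>0$ the strike. We call $\sigma=(1,\sigma_1,\dots,\sigma_n)$ *feasible* if some distribution $P$ on $\mathbb R_+$ has $\mathbb E_P(S^i)=\sigma_i$ for $i=0,\dots,n$, where $\sigma_0=1$. Throughout, $n\ge2$ and $\sigma_1>0$. With $P$ ranging over these distributions, put
$$
\overline p(\sigma,K)=\sup_P\mathbb E_P\big((S-K)^+\big),\qquad \underline p(\sigma,K)=\inf_P\mathbb E_P\big((S-K)^+\big).
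$$
The gap is $g(\sigma,K)=\overline p(\sigma,K)-\underline p(\sigma,K)$.

### 2.1 Bounds for up to third-order moment information

As in [19], write $\sigma=(1,\mu,\gamma\mu^2,\beta\mu^3)$ and $\delta=\beta/\gamma^2-1$. Feasibility implies $\gamma\ge1$ and $\delta\ge0$.

**Proposition 1 (Zuluaga, Peña and Du [19, Theorem 3 and Proposition 3])** *Let $\sigma$ be feasible. If $\delta=0$, then $\overline p(\sigma,1)=\underline p(\sigma,1)=(\mu-1/\gamma)^+$. If $\delta<1$, then $\overline p(\sigma,1)\le(\mu-1/\gamma)^++5\delta^{1/3}$.*

The correct exponent is $1/2$, and for each $\gamma>1$ the best constant is $1/(2\gamma)$.

**Theorem 1** *If $\sigma$ is feasible, then*
$$
\overline p(\sigma,1)\le\Big(\mu-\frac1\gamma\Big)^++\frac{\sqrt\delta}{2\gamma}.
$$
*If $\gamma>1$, $\mu=1/\gamma$ and $0<\delta\le1-1/\gamma$, then $\sigma$ is feasible and $\overline p(\sigma,1)\ge\dfrac{\sqrt\delta}{2\gamma(1+\sqrt\delta)}$.*

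*Proof.* See the Appendix. □

The square root arises because $\sqrt\delta$ is the coefficient of variation of the size-biased distribution $sP(ds)/\mu$. Size-biasing also lets us treat odd and even $n$ together in general.

### 2.2 Bounds for moment information of any order

Write $n=2m+\epsilon$ with $\epsilon\in\{0,1\}$. The vector $\sigma$ fixes the moments up to order $2m$ of the probability measure
$$
\rho(ds)=s^\epsilon P(ds)/\sigma_\epsilon. \tag{1}
$$
Its Hankel determinants are
$$
H_{-1}=1,\qquad H_k=\det\big(\sigma_{i+j+\epsilon}/\sigma_\epsilon\big)_{i,j=0}^k\quad(0\le k\le m).
$$

If $H_m=0$, then $\rho$ is carried by the zeros of a fixed nonzero polynomial of degree at most $m$, and the moments determine its weights. Hence $P$ is unique and the gap is zero. We call a feasible $\sigma$ *regular* if $H_m>0$. In that case all $H_k$ are positive, and we define
$$
a_k=\frac{\sqrt{H_kH_{k-2}}}{H_{k-1}}\quad(1\le k\le m),\qquad T=\sum_{k=1}^m\frac1{a_k},\qquad \kappa=\Big(\frac{\sigma_1}{K}\Big)^{\epsilon}. \tag{2}
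$$
Knowing $a=(a_1,\dots,a_m)$ is equivalent to knowing $H_1,\dots,H_m$. For even $n$ we have $\kappa=1$.

**Theorem 2** *If $\sigma$ is regular and $K>0$, then*
$$
g(\sigma,K)\le\frac{\kappa}{2}\left(\frac1{a_1}+\dots+\frac1{a_m}\right)^{-1}.
$$
*For even $n$ the same holds for distributions on $\mathbb R$ and all real $K$.*

*Proof.* See the Appendix. □

Let $s_0$, $k_3$ and $k_4$ denote the standard deviation, skewness and kurtosis of $S$. For $n=2$, $3$ and $4$, Theorem 2 reads respectively
$$
g\le\frac{s_0}2,\qquad g\le\frac{\mu^2\sqrt{\beta-\gamma^2}}{2K},\qquad g\le\frac{s_0}2\cdot\frac{\sqrt{k_4-k_3^2-1}}{1+\sqrt{k_4-k_3^2-1}}.
$$
The first of these also follows from Lo's bound and Jensen's inequality. For even $n$, each further pair of moments adds one term $2/a_k$ to the reciprocal of the estimate.

If $\sum_k1/a_k=\infty$, the even-order estimates tend to zero. All call prices, and hence the distribution, are then determined by the moments. This is Carleman's theorem.

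### 2.3 An inventory management application

Let $S$ be a demand, $r$ the unit price and $c$ the unit cost, with $0<c<r$. Ordering $x\ge0$ units gives the expected profit
$$
\Pi_P(x)=r\big(\sigma_1-\mathbb E_P((S-x)^+)\big)-cx.
$$
Suppose that a regular vector of $2m$ moments is known. Following Scarf [16], let $x^*$ maximize $\underline\Pi(x)=\inf_P\Pi_P(x)$. For every compatible $P$ and every $x\ge0$, Theorem 2 gives
$$
\Pi_P(x^*)\ge\underline\Pi(x^*)\ge\underline\Pi(x)\ge\Pi_P(x)-\frac r{2T}.
$$
Thus learning the entire demand distribution is worth at most $r/(2T)$ to a manager who uses the max-min order.

## 3 Limits on improving the bounds

For a particular moment vector, the gap can be much smaller than the estimate in Theorem 2. We now show that the determinants alone cannot guarantee this.

### 3.1 Limits given all the determinants

For $a\in(0,\infty)^m$, let
$$
\Gamma_n(a)=\sup\big\{g(\sigma,K)/\kappa\ :\ K>0,\ \sigma\text{ regular of order }n\text{ with coefficients }a\big\}.
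$$
Then $g\le\kappa\,\Gamma_n(a)$ is the best estimate of the form "$\kappa$ times a function of the determinants".

**Theorem 3** *Let $n\ge2$.*

*(i) For every $a\in(0,\infty)^m$,*
$$
\frac1{5e\,T}\le\Gamma_n(a)\le\frac1{2T}.
$$

*(ii) If $a=(1,\Lambda,\dots,\Lambda^{m-1})$, then $T\,\Gamma_n(a)\to1/2$ as $\Lambda\to\infty$. Hence the constant in Theorem 2 is best possible for each $n$.*

*Proof.* See the Appendix. □

The two sides in (i) differ by the factor $5e/2<7$, however many moments are given and however irregular the $a_k$ are. We do not claim that $1/(5e)$ is optimal. The examples are pairs of distributions with at most $m+2$ atoms each.

### 3.2 Limits given only the slack in the last moment

Proposition 1 measures how far the last moment is from its degenerate value. For general $n$, put
$$
h=H_m/H_{m-1}=(a_1\cdots a_m)^2.
$$
Then $\sigma_\epsilon h$ is the amount by which $\sigma_n$ exceeds the value that would make $H_m$ vanish. Let $c_n$ be the smallest constant such that
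$$
g(\sigma,K)\le c_n\,\kappa\,h^{1/(2m)}\quad\text{for all regular $\sigma$ of order $n$ and all }K>0. \tag{3}
$$
Theorem 2 and the arithmetic–geometric mean inequality give $c_n\le1/(2m)$, and Theorem 3(ii) gives $c_2=c_3=1/2$. For large $n$ the answer involves a constant from approximation theory. Let $E_{2m}$ be the error of the best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree at most $2m$.

**Theorem 4 (Bernstein; see [2, 14])** *The limit $B=\lim_{m\to\infty}2mE_{2m}$ exists. It equals the infimum of $\sup_{s\in\mathbb R}\big||s|-G(s)\big|$ over entire functions $G$ of exponential type at most $1$.*

Varga and Carpenter [17] computed $B=0.280169\ldots$

**Theorem 5** *For all $n\ge2$, with $m=\lfloor n/2\rfloor$,*
$$
2^{1-1/m}E_{2m}\le c_n\le\frac1{2m}.
$$
*Moreover, $\lim_{n\to\infty}m\,c_n=B$.*

*Proof.* See the Appendix. □

The lower bound comes from the known extremal pairs on a bounded interval [5]. The new content is that no moment vector with the same $h$ is asymptotically worse, whatever the support or the tails of the distributions. Our proof gives no rate for the convergence to $B$.

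When the examples are rescaled to unit strike, they lie in $[0,2]$, have $\kappa\in\{1/2,1\}$, and have $h$ as small as we like. So the exponent in (3) cannot be raised, even for bounded prices.

## 4 Appendix

**Proof of Theorem 1.** Let $X$ have distribution $sP(ds)/\mu$. Its mean is $x=\gamma\mu$ and its standard deviation is $x\sqrt\delta$. Hence $\mathbb E(X-x)^+=\frac12\mathbb E|X-x|\le x\sqrt\delta/2$. For $s>0$,
$$
(1-1/s)^+\le(1-1/x)^++\frac{(s-x)^+}{\max(1,x)^2}.
$$
For $x\le1$ this follows from $(1-1/s)^+\le(s-1)^+$. For $x\ge1$ it follows because the concave function $1-1/s$ lies below its tangent at $x$. Therefore
$$
\mathbb E_P((S-1)^+)=\mu\,\mathbb E(1-1/X)^+\le\Big(\mu-\frac1\gamma\Big)^++\frac{x^2}{\max(1,x)^2}\cdot\frac{\sqrt\delta}{2\gamma}.
$$

For the second claim, put mass $1/(2\gamma(1\pm\sqrt\delta))$ at $1\pm\sqrt\delta$. These masses total $1/(\gamma(1-\delta))\le1$, and we put the rest at $0$. The first three moments are $1/\gamma$, $1/\gamma$ and $(1+\delta)/\gamma$, as required, and the expected payoff is the stated value. □

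We now recall standard facts about orthogonal polynomials (see [1]). A *matching pair* consists of probability measures $\rho,\rho'$ on $\mathbb R$ with the same moments up to order $2m$ and a positive definite Hankel matrix. For such a pair put
$$
M(z)=\int\frac{d(\rho-\rho')(s)}{s-z},\qquad C(x)=\int(s-x)^+\,d(\rho-\rho')(s).
$$
The two measures share orthonormal polynomials $q_0=1,q_1,\dots,q_m$. These satisfy
$$
a_kq_k(z)=(z-b_{k-1})q_{k-1}(z)-a_{k-1}q_{k-2}(z)\qquad(1\le k\le m), \tag{4}
$$
where the last term is absent for $k=1$, the $b_k$ are real, and the $a_k$ are obtained from the Hankel determinants as in (2). The product $(a_1\cdots a_k)^2$ is the minimum of $\int Q^2d\rho$ over real monic polynomials $Q$ of degree $k$. In particular, translation does not change $a$.

Conversely, take any $a\in(0,\infty)^m$ and real $b_0,\dots,b_{m-1},t$. Let $J_t$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m$, with diagonal $(b_0,\dots,b_{m-1},t)$ and off-diagonal $a$. Let $\rho_t$ be its spectral measure at the coordinate vector $\mathbf e_0$. This measure has $m+1$ atoms, and each $(\rho_t,\rho_{t'})$ is a matching pair with recurrence (4).

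For $z=x+iy$ with $y>0$, we abbreviate $q_k=q_k(z)$ and write
$$
\tau_k=1/a_k,\qquad u_k=|q_k|^2,\qquad D_k=D_k(z)=u_0+\dots+u_k,\qquad D_{-1}=0.
$$
Multiplying (4) by $\bar q_{k-1}$ and taking imaginary parts gives, by induction,
$$
\operatorname{Im}(q_k\bar q_{k-1})=y\tau_kD_{k-1}. \tag{5}
$$
In particular $q_k\ne0$. The next lemma is the classical description of the Weyl circle. We include its short proof.

**Lemma 6** *(i) Every matching pair satisfies $|M(z)|\le1/(yD_m)$.*

*(ii) Let $\omega=z-a_mq_{m-1}/q_m$. Then $\operatorname{Im}\omega=yD_m/u_m$, and for the pair $(\rho_t,\rho_{t'})$,*
$$
M(z)=\frac1{q_m^2}\left(\frac1{\omega-t'}-\frac1{\omega-t}\right).
$$

*Proof.* (i) The polynomial $Q(s)=\sum_kq_k(s)\overline{q_k(z)}/D_m$ has $Q(z)=1$, and $|Q|^2$ has integral $1/D_m$ under both measures. The function
$$
\chi(s)=\frac{s-\bar z}{s-z}=1+\frac{2iy}{s-z}
$$
has modulus $1$ on $\mathbb R$, and $\chi\cdot(1-Q^2)$ is a polynomial of degree at most $2m$. Hence $2iyM(z)=\int\chi Q^2\,d(\rho-\rho')$, which has modulus at most $2/D_m$.

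(ii) The formula for $\operatorname{Im}\omega$ follows from (5). By (4),
$$
(J_t-z)(q_0,\dots,q_m)^{\mathsf T}=-q_m(\omega-t)\mathbf e_m.
$$
So the $(0,m)$ entry of the symmetric matrix $(J_t-z)^{-1}$ is $-1/(q_m(\omega-t))$. The resolvent identity now gives $M(z)=(t'-t)/\big(q_m^2(\omega-t)(\omega-t')\big)$. □

We next express differences of call prices through $M$. Let $P,P'$ be probability measures with the same finite mean, and put $N(z)=\int(s-z)^{-1}d(P-P')$. Use $w^+=(w+|w|)/2$ and
$$
|w|=\frac2\pi\int_0^\infty\Big(1-\frac{y^2}{w^2+y^2}\Big)dy.
$$
Tonelli's theorem, applied to each measure, gives
$$
\int(s-K)^+d(P-P')=-\frac1\pi\int_0^\infty y\operatorname{Im}N(K+iy)\,dy. \tag{6}
$$
If $P$ and $P'$ have the same regular moment vector $\sigma$, then (1) produces a matching pair. For $\epsilon=0$ we have $M=N$. For $\epsilon=1$ we have $\sigma_1M(z)=zN(z)$, because $s/(s-z)=1+z/(s-z)$. Thus
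$$
\frac1\kappa\int(s-K)^+d(P-P')=-\frac1\pi\int_0^\infty y\operatorname{Im}\left[\Big(\frac K{K+iy}\Big)^{\epsilon}M(K+iy)\right]dy. \tag{7}
$$
By Lemma 6(i),
$$
\frac{g(\sigma,K)}\kappa\le\frac1\pi\int_0^\infty\frac{dy}{D_m(K+iy)}. \tag{8}
$$
For $\epsilon=0$ this argument uses neither $S\ge0$ nor $K>0$.

It remains to estimate (8) without knowing the $b_k$. We do this through an expansion of $D_m$ with nonnegative terms. For $v,w\in\mathbb C^2$ write $v\wedge w=v^{(1)}w^{(2)}-v^{(2)}w^{(1)}$. Fix $x\in\mathbb R$, and define real vectors $v_k=(\xi_k,\eta_k)$ by
$$
v_0=(1,0),\qquad v_1=\tau_1(x-b_0,\,1),\qquad a_kv_k=(x-b_{k-1})v_{k-1}-a_{k-1}v_{k-2}\quad(2\le k\le m). \tag{9}
$$
They do not depend on $y$. By (9), $a_k\,v_{k-1}\wedge v_k$ is independent of $k$, so
$$
v_{k-1}\wedge v_k=\tau_k. \tag{10}
$$

**Lemma 7** *For $0\le k\le m$ and $z=x+iy$,*
$$
u_k=\xi_k^2+y^2\sum_{j=0}^{k-1}(v_j\wedge v_k)^2\,(D_j+D_{j-1}).
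$$

*Proof.* Put $Y_j=(0,-1)+iy\sum_{l<j}q_lv_l$. We first show that $Y_k\wedge v_k=q_k$. This is immediate for $k=0,1$. For $k\ge2$, induction gives $Y_{k-1}\wedge v_{k-1}=q_{k-1}$ and $Y_{k-1}\wedge v_{k-2}=Y_{k-2}\wedge v_{k-2}=q_{k-2}$. By (9), (10) and (4),
$$
a_k\,Y_k\wedge v_k=(x-b_{k-1})q_{k-1}-a_{k-1}q_{k-2}+iyq_{k-1}=a_kq_k.
$$
It follows that $Y_{j+1}\wedge\bar Y_{j+1}=Y_j\wedge\bar Y_j-2iyu_j$, and hence $Y_j\wedge\bar Y_j=-2iyD_{j-1}$.

Now fix $k$, and set $\phi_j=Y_j\wedge v_k$ and $w_j=v_j\wedge v_k$. Then $\phi_0=\xi_k$, $\phi_k=q_k$ and $\phi_{j+1}=\phi_j+iyw_jq_j$. The determinant identity
$$
(Y_j\wedge v_j)(\bar Y_j\wedge v_k)-(Y_j\wedge v_k)(\bar Y_j\wedge v_j)=(Y_j\wedge\bar Y_j)(v_j\wedge v_k)
$$
says that $\operatorname{Im}(q_j\bar\phi_j)=-yw_jD_{j-1}$. Therefore
$$
|\phi_{j+1}|^2-|\phi_j|^2=y^2w_j^2u_j-2yw_j\operatorname{Im}(q_j\bar\phi_j)=y^2w_j^2(D_j+D_{j-1}).
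$$
Summing over $j<k$ proves the lemma. □

**Proof of Theorem 2.** Take $x=K$, and define nonnegative numbers $A,A',W$ by
$$
A^2=\sum_{k=2}^m\xi_k^2,\qquad A'^2=\sum_{k=2}^m\eta_k^2,\qquad W^2=\sum_{1\le j<k\le m}(v_j\wedge v_k)^2.
$$
Sum Lemma 7 over $k$. The terms with $j=0$ have $v_0\wedge v_k=\eta_k$ and $D_0+D_{-1}=1$. Those with $j\ge1$ have $D_j\ge D_1\ge1+y^2\tau_1^2$. Hence $D_m\ge d_0+d_1y^2+d_2y^4$, where
$$
d_0=1+A^2,\qquad d_1=\tau_1^2+A'^2+W^2,\qquad d_2=\tau_1^2W^2.
$$
We use the elementary integral
$$
\frac1\pi\int_0^\infty\frac{dy}{d_0+d_1y^2+d_2y^4}=\frac1{2\sqrt{d_0\,(d_1+2\sqrt{d_0d_2})}}.
$$
Since $d_0\ge1$, the Cauchy–Schwarz inequality gives
$$
d_0\big(d_1+2\sqrt{d_0d_2}\big)\ge(1+A^2)\big((\tau_1+W)^2+A'^2\big)\ge(\tau_1+W+AA')^2.
$$
By (8), it suffices to show that $\tau_1+W+AA'\ge T$. We treat odd and even indices separately.

By (10), $\tau_k\le(\xi_{k-1}^2+\xi_k^2)^{1/2}(\eta_{k-1}^2+\eta_k^2)^{1/2}$. The index pairs $\{2,3\},\{4,5\},\dots$ are disjoint, so Cauchy–Schwarz gives
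$$
\tau_3+\tau_5+\cdots\le AA'.
$$

By the Cauchy–Binet formula, $W^2=\det\sum_{k=1}^mv_kv_k^{\mathsf T}$, with the $v_k$ viewed as columns. Minkowski's determinant inequality states that $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. Grouping the terms into the pairs $\{1,2\},\{3,4\},\dots$ and using (10), we get
$$
\tau_2+\tau_4+\cdots\le W.
$$
Adding $\tau_1$ to these two inequalities completes the proof. □

The examples are easiest to build on $\mathbb R$. The next lemma moves them to $\mathbb R_+$, for both parities of $n$.

**Lemma 8** *If a compactly supported matching pair has coefficients $a$, then $\Gamma_n(a)\ge|C(x)|$ for all $x\in\mathbb R$ and $n\in\{2m,2m+1\}$.*

*Proof.* Let $\rho^L,\rho'^L$ be the translates of the two measures by a large number $L$, and let $K=L+x$. For $n=2m$, these translates are distributions on $\mathbb R_+$ whose call prices differ by $C(x)$.

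For $n=2m+1$, let $P$ equal $\frac L{2s}\rho^L(ds)$ on $(0,\infty)$. This part has mass tending to $1/2$, and we put the remaining mass at $0$. Define $P'$ from $\rho'^L$ in the same way. Then $P$ and $P'$ have mean $L/2$ and the same moments up to order $2m+1$. Formula (1) returns $\rho^L$ and $\rho'^L$, so the coefficients are $a$. Finally, as $L\to\infty$,
$$
\frac1\kappa\int(s-K)^+d(P-P')=\int\frac{L+x}{L+s}\,(s-x)^+\,d(\rho-\rho')(s)\longrightarrow C(x).\qquad\square
$$

**Proof of Theorem 3.** (i) The upper bound is Theorem 2. For the lower bound, fix $z=iy$ with $y=1/(2T)$, and put $\tau_{m+1}=0$. We choose $b_0,\dots,b_{m-1}$ in turn so that
$$
D_k/D_{k-1}=e^{y(\tau_k+\tau_{k+1})}\qquad(1\le k\le m). \tag{11}
$$

Suppose that $q_0,\dots,q_{k-1}$ have been fixed. By (5), the imaginary part of $q_k/q_{k-1}$ is $y\tau_kD_{k-1}/u_{k-1}$. By (4), its real part takes every real value as $b_{k-1}$ varies. So $u_k$ can be given any value with $u_ku_{k-1}\ge y^2\tau_k^2D_{k-1}^2$. The value required by (11) is admissible, because it satisfies
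$$
\frac{u_k}{D_{k-1}}\cdot\frac{u_{k-1}}{D_{k-1}}\ge(e^{y\tau_k}-1)(1-e^{-y\tau_k})=4\sinh^2(y\tau_k/2)\ge y^2\tau_k^2.
$$
Here we used (11) for $k-1$ when $k\ge2$, and $u_0/D_0=1$ when $k=1$. Multiplying the equations (11) gives $D_m\le e^{2yT}=e$.

As $t$ runs over $\mathbb R$, the point $q_m^{-2}(\omega-t)^{-1}$ traces all but one point of a circle of diameter $1/(u_m\operatorname{Im}\omega)=1/(yD_m)$. By Lemma 6(ii), the pairs $(\rho_t,\rho_{t'})$ therefore satisfy
$$
\sup_{t,t'}|\operatorname{Re}M(iy)|=\frac1{yD_m}\ge\frac1{ey}. \tag{12}
$$

Let $f(s)=\operatorname{Re}(s-iy)^{-1}=s/(s^2+y^2)$. The measures in each pair have finite support and equal means, so Taylor's formula gives $\operatorname{Re}M(iy)=\int f''(x)C(x)\,dx$. The derivative $f'$ vanishes at infinity, and its only local extrema are $1/y^2$ at $0$ and $-1/(8y^2)$ at $\pm\sqrt3\,y$. Hence $\int|f''|=5/(2y^2)$. By Lemma 8 and (12),
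$$
\Gamma_n(a)\ge\frac{2y^2}5\cdot\frac1{ey}=\frac1{5eT}.
$$

(ii) Take all $b_k=0$. Then $q_k(iy)\in i^k\mathbb R$ for every $y>0$. Thus $q_m^2=(-1)^mu_m$ and $\omega=iyD_m/u_m$. For the pair $(\rho_0,\rho_{t'})$, Lemma 6(ii) gives
$$
M(iy)\longrightarrow\frac{(-1)^m\,i}{yD_m(iy)}\qquad(t'\to\infty).
$$
By Lemma 6(i), $y|M(iy)|\le1/D_m(iy)\le1/(1+y^2)$. So (6), dominated convergence and Lemma 8 give
$$
\Gamma_n(a)\ge\frac1\pi\int_0^\infty\frac{dy}{D_m(iy)}.
$$
Now let $\Lambda\to\infty$. Then $T\to1$, and induction in (4) shows that $q_k(iy)\to0$ for $k\ge2$. Hence $D_m(iy)\to1+y^2$, and the right side tends to $1/2$. Together with Theorem 2, this proves (ii). □

For Theorem 5 we need a second estimate of $D_m$, of the type proved for Stieltjes fractions in [8].

**Lemma 9** *For all $x\in\mathbb R$ and $y>0$,*
$$
D_m(x+iy)\ge\frac12\exp\left(2m\operatorname{arsinh}\frac{y}{2h^{1/(2m)}}\right).
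$$

*Proof.* Let $Z_k=D_k+D_{k-1}$, so that $Z_0=1$. For $k\ge1$ we have $Z_k=2D_{k-1}+u_k$ and $Z_{k-1}=2D_{k-1}-u_{k-1}$. Expanding gives
$$
D_{k-1}^2(Z_k-Z_{k-1})^2-u_ku_{k-1}Z_kZ_{k-1}=\big(D_{k-1}(u_k-u_{k-1})-u_ku_{k-1}\big)^2\ge0.
$$
By (5), $u_ku_{k-1}\ge y^2\tau_k^2D_{k-1}^2$. Hence $(Z_k-Z_{k-1})^2\ge y^2\tau_k^2Z_kZ_{k-1}$, that is,
$$
\log(Z_k/Z_{k-1})\ge2\operatorname{arsinh}(y\tau_k/2).
$$
Sum over $k$ and apply Jensen's inequality to the convex function $w\mapsto\operatorname{arsinh}(e^w)$. The geometric mean of the $\tau_k$ is $h^{-1/(2m)}$, and $D_m\ge Z_m/2$, so the lemma follows. □

**Proof of Theorem 5.** The inequality $c_n\le1/(2m)$ was noted after (3).

By duality for best approximation [5, Lemma 1], there are probability measures $\rho,\rho'$ on $[-1,1]$ with the same moments up to order $2m$ and $\int|s|\,d(\rho-\rho')=2E_{2m}$. They are distinct, so their Hankel matrix is positive definite. They form a matching pair with $C(0)=E_{2m}$. The monic Chebyshev polynomial of degree $m$ is bounded by $2^{1-m}$ on $[-1,1]$, so $h\le4^{1-m}$. Lemma 8 gives $c_n\ge2^{1-1/m}E_{2m}$. Hence $\liminf mc_n\ge B$ by Theorem 4.

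Let $\ell=\limsup mc_n$. We prove $\ell\le B$ in four steps.

*Step 1: passing to a limit.* Multiplying $S$ and $K$ by a positive constant multiplies $g$ and $h^{1/(2m)}$ by that constant and leaves $\kappa$ unchanged. We can therefore choose a sequence $m\to\infty$, with $\epsilon$ fixed, together with strikes $K_m$ and distributions $P_m,P_m'$ sharing a regular moment vector of order $2m+\epsilon$, such that
$$
h^{1/(2m)}=m,\qquad\frac1\kappa\int(s-K_m)^+d(P_m-P_m')\longrightarrow\ell.
$$
Let $\nu_m$ be the difference of the corresponding measures (1), translated by $-K_m$. Put $M_m(z)=\int(s-z)^{-1}d\nu_m$. Lemmas 6(i) and 9 give
$$
y\,|M_m(x+iy)|\le2\exp\Big(-2m\operatorname{arsinh}\frac y{2m}\Big)\le2\exp\Big(-2\operatorname{arsinh}\frac y2\Big)\le\frac2{1+y^2}, \tag{13}
$$
where the second inequality uses the concavity of $\operatorname{arsinh}$ on $\mathbb R_+$.

After passing to a subsequence, $K_m$ converges in $[0,\infty]$, and $\nu_m$ converges weakly-* in $C_0(\mathbb R)^*$ to a real measure $\nu$ of total variation at most $2$. Then $M_m(z)\to M_\infty(z):=\int(s-z)^{-1}d\nu$ for $y>0$, and (13) yields
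$$
|M_\infty(x+iy)|\le2e^{-y}/y. \tag{14}
$$

*Step 2: the Fourier transform of $\nu$ vanishes on $[-1,1]$.* With $\hat\nu(t)=\int e^{-its}d\nu(s)$, we have
$$
M_\infty(z)=i\int_0^\infty e^{itz}\hat\nu(t)\,dt. \tag{15}
$$
Let $\varphi$ be smooth with compact support in $(0,\theta)$, where $\theta<1$, and put $\Phi(z)=\int\varphi(t)e^{-itz}dt$. By (15) and Fourier inversion,
$$
\int_{\mathbb R}M_\infty(x+iy)\Phi(x+iy)\,dx=2\pi i\int\varphi(t)\hat\nu(t)\,dt.
$$
Two integrations by parts give $|\Phi(z)|\le\|\varphi''\|_1e^{\theta y}/|z|^2$. By (14), the left side tends to $0$ as $y\to\infty$. Thus $\hat\nu=0$ on $(0,1)$. Since $\hat\nu$ is continuous and $\nu$ is real, $\hat\nu=0$ on $[-1,1]$.

*Step 3: identifying $\ell$.* Suppose that $K_m$ has a finite limit. Then $\nu$ is carried by a half-line bounded on the left. So $\hat\nu$ extends analytically to the lower half-plane, continuously up to $\mathbb R$. It vanishes on an interval, so $\nu=0$ by Schwarz reflection. Then (7), (13) and dominated convergence give $\ell=0$, contradicting $\ell\ge B>0$.

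Hence $K_m\to\infty$, and the factor $(K_m/(K_m+iy))^\epsilon$ in (7) tends to $1$. Dominated convergence, (15) and Step 2 give
$$
\ell=-\frac1\pi\int_0^\infty y\operatorname{Im}M_\infty(iy)\,dy=-\frac1\pi\int_1^\infty\frac{\operatorname{Re}\hat\nu(t)}{t^2}\,dt=-\frac12\int\psi\,d\nu,
$$
where $\psi(s)=\frac2\pi\int_1^\infty t^{-2}\cos(st)\,dt$ is a bounded function.

*Step 4: applying Bernstein's theorem.* From $|s|=\frac2\pi\int_0^\infty t^{-2}(1-\cos st)\,dt$ we get, for real $s$,
$$
|s|+\psi(s)=F(s):=\frac2\pi\Big(1+\int_0^1\frac{1-\cos st}{t^2}\,dt\Big).
$$
The function $F$ is entire of exponential type at most $1$. Given $B'>B$, Theorem 4 provides an entire $G$ of exponential type at most $1$ with $\big||s|-G(s)\big|\le B'$ on $\mathbb R$. Put $U=F-G$. Then $|\psi-U|\le B'$ on $\mathbb R$, so $U$ is bounded there.

For $0<\theta<1$, the function
$$
U_\theta(s)=U(\theta s)\left(\frac{\sin((1-\theta)s/2)}{(1-\theta)s/2}\right)^2
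$$
is square integrable on $\mathbb R$ and entire of exponential type at most $1$. By the Paley–Wiener theorem, it is the Fourier transform of an $L^2$ function supported in $[-1,1]$. Step 2 then gives $\int U_\theta\,d\nu=0$. Letting $\theta\to1$, bounded convergence gives $\int U\,d\nu=0$. Therefore
$$
\ell=-\frac12\int(\psi-U)\,d\nu\le B'.
$$
Since $B'>B$ was arbitrary, $\ell\le B$. □
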